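\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\PLI}{P\L{}I}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{\LARGE \bf On incremental exponential stability of Polyak--\L{}ojasiewicz gradient flows for most initial conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a cost on $\R^n$ has a unique minimizer, satisfies the Polyak--\L{}ojasiewicz inequality with constant $\mu$, and has Hessian at most $L$. Its gradient flow converges exponentially, yet nearby trajectories may first separate by an unbounded factor. We ask whether this is confined to exceptional initial conditions, and show that the answer is yes for every such cost if and only if $(n-2)L<(n-1)\mu$. Under this condition, which always holds in the plane, the flow is incrementally exponentially stable outside an arbitrarily small fraction of every ball around the minimizer. The constants depend neither on the radius nor on how concave the cost is. Beyond the threshold we construct a smooth cost, with arbitrarily weak concavity, whose trajectories separate exponentially with probability tending to one. We also find the exact worst-case rate of every moment of order $p\ge1$ of the Jacobian of the flow, and show that for gradient descent with small steps the sharp condition is $(n-1)L<n\mu$.
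\end{abstract}

\begin{keywords}
gradient flows, \L{}ojasiewicz inequality, incremental stability, random initialization
\end{keywords}

\section{Introduction}

The Polyak--\L{}ojasiewicz inequality (\PLI) gives exponential convergence of a gradient flow without convexity \cite{KNS}. It also restricts the shape of the cost: a smooth function on $\R^n$ that satisfies it globally is a nonlinear sum of squares \cite{BCR}, and this extends to weaker inequalities \cite{Sontag}. These results do not bound the distance between two trajectories in terms of their initial distance. Such bounds are the subject of contraction theory \cite{LS,WS}.

Oliveira, de Oliveira, Sznaier and Sontag \cite{OOSS} recently connected the two subjects. For a cost with a unique nondegenerate minimizer and a generalized inequality $\|\nabla f\|\ge\alpha(f-f^*)$, they prove incremental exponential stability (IES) on compact forward invariant sets, with an overshoot that depends on the set. They obtain global IES in two cases. In the first, the cost is strongly convex outside a bounded set. In the second, its Hessian is bounded below and $\int^\infty\alpha^{-2}<\infty$.

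The usual setting of optimization, a \PLI\ together with a bounded Hessian, is not covered: the cost may be nonconvex arbitrarily far out, and the integral always diverges. In fact IES can fail there. The cost may have a ridge that extends to infinity, and trajectories starting on opposite sides of it move apart for a long time (Section~\ref{sec:example}). A ridge, however, is a thin set, and a random initial condition is unlikely to follow it for long. This suggests the question studied here: \emph{does the \PLI\ give IES for most initial conditions, uniformly in their distance from the minimizer?}

We are not aware of earlier work on this question. The closest ideas come from three directions. Volume arguments give convergence of almost every trajectory in Rantzer's theory \cite{Rantzer}, and control the growth of areas through compound matrices \cite{Muldowney}. Lipschitz bounds for a flow outside a small set are a standard tool for transport equations \cite{CDL}, and are known to improve for autonomous planar fields \cite{BM}; the constants there grow with time, whereas we need them to decay. Finally, gradient descent is known to be chaotic when its step is large compared with the fine scales of the cost \cite{KT}, whereas we consider the flow and arbitrarily small steps.

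With $\mu$ the \PLI\ constant and $L$ an upper bound for the Hessian, our contributions are the following.
\begin{enumerate}
\item If $(n-2)L<(n-1)\mu$, the flow is IES on all but a fraction $\epsilon$ of every ball around the minimizer, with overshoot $O(1/\epsilon)$ and any rate below $(n-1)\mu-(n-2)L$. Neither of the concavity assumptions of \cite{OOSS} is needed. In the plane there is no restriction on $L/\mu$.
\item The condition and the rate are optimal in every dimension $n\ge2$. We construct one smooth cost that attains the worst-case rate in probability and in every moment of order $p\ge1$. Beyond the threshold, its flow amplifies perturbations exponentially at almost all points of certain large balls.
\item For gradient descent with small steps the sharp condition is $(n-1)L<n\mu$. Between the two thresholds the flow is always stable in the above sense, while its discretization can be unstable for arbitrarily small steps.
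\end{enumerate}

\section{Preliminaries}

\subsection{Stability Notions}

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, $|K|$ is the Lebesgue measure of a set $K$, and $s_+=\max\{s,0\}$. We write $B_R$ for the open ball of radius $R$ about the origin and $X_R$ for a uniformly distributed point of $B_R$.

Let $\varphi_t:\R^n\to\R^n$ be the $C^1$ solution maps of a system with an equilibrium at the origin, where $t\in[0,\infty)$ or $t\in\{0,1,2,\dots\}$. The system is \emph{IES on a set $K$ of initial conditions}, with rate $\nu>0$ and overshoot $c$, if
\begin{equation}\label{eq:ies}
\|\varphi_t(x)-\varphi_t(y)\|\le c\,e^{-\nu t}\|x-y\|
\end{equation}
for all $x,y\in K$ and $t\ge0$. We do not require $K$ to be invariant. For $K=\R^n$, \eqref{eq:ies} is equivalent to $\sup_x\|D\varphi_t(x)\|\le ce^{-\nu t}$. Each of the two formulations has a natural relaxation.

\begin{definition}
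The system is \emph{almost IES} with rate $\nu>0$ if for every $\epsilon>0$ there is a $c$ such that, for every $R>0$, \eqref{eq:ies} holds on a measurable set $K\subset B_R$ with $|K|\ge(1-\epsilon)|B_R|$.
\end{definition}

\begin{definition}
For $1\le p<\infty$, the \emph{$p$-th mean rate} $\nu_p$ is the supremum of all $\nu\in\R$ for which there is a $c$ with
\begin{equation}\label{eq:mean}
\big(\E\|D\varphi_t(X_R)\|^p\big)^{1/p}\le c\,e^{-\nu t},\quad\forall R>0,\ t\ge0 .
\end{equation}
The system is \emph{IES in mean} if $\nu_1>0$.
\end{definition}

\begin{remark}
In both definitions $c$ is independent of $R$. Hence \eqref{eq:mean} also holds for mixtures of the laws of $X_R$, such as centered isotropic Gaussians of any variance. For $p=1$ and $\|v\|\le R$, integration along a segment gives $\E\|\varphi_t(X_R+v)-\varphi_t(X_R)\|\le2^nce^{-\nu t}\|v\|$.
\end{remark}

\subsection{Gradient flows and the Polyak--\L{}ojasiewicz inequality}

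We translate the minimizer to the origin, subtract the minimum value, and work under the following hypothesis.

\begin{assumption}\label{as:1}
The function $f\in C^2(\R^n)$ has the origin as its unique global minimizer, $f(0)=0$, and for some $0<\mu\le L$,
\begin{equation}\label{eq:class}
\|\nabla f(x)\|^2\ge2\mu f(x),\quad \nabla^2f(x)\preceq LI,\quad\forall x\in\R^n .
\end{equation}
\end{assumption}

The first inequality is the global \PLI\ of \cite{OOSS}, normalized so that $\mu\|x\|^2/2$ has constant $\mu$. As in \cite{OOSS}, $f$ is called \emph{$m$-magnitude-bounded concave} if $\nabla^2f\succ-mI$ everywhere. This is not part of Assumption~\ref{as:1}. Unless stated otherwise, $\varphi_t$ is the flow of $\dot x=-\nabla f(x)$. We put
\begin{equation}\label{eq:gamma}
\kappa:=L/\mu,\qquad \gamma:=(n-1)\mu-(n-2)L\le\mu .
\end{equation}
The next estimates are standard; compare \cite{KNS}.

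\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:1}, each $\varphi_t$ is a $C^1$ diffeomorphism of $\R^n$, and for $t\ge0$,
\begin{gather}
\tfrac\mu2\|x\|^2\le f(x)\le\tfrac L2\|x\|^2,\label{eq:growth}\\
\mu\|x\|\le\|\nabla f(x)\|\le L\|x\|,\label{eq:grad}\\
\|\varphi_t(x)\|\le\sqrt\kappa\,e^{-\mu t}\|x\|,\label{eq:state}\\
\|\nabla f(\varphi_t(x))\|\le\sqrt\kappa\,e^{-\mu t}\|\nabla f(x)\|.\label{eq:speed}
\end{gather}
\end{lemma}

\begin{proof}
Taylor's formula gives $f(x)\le L\|x\|^2/2$ and $0\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$. Thus $2\mu f\le\|\nabla f\|^2\le2Lf\le L^2\|x\|^2$, and the flow is complete. Along a nonconstant trajectory, $\dot f\le-2\mu f$ and $\frac{d}{dt}\sqrt f\le-\sqrt{\mu/2}\,\|\dot x\|$. The trajectory from $x$ therefore has length at most $\sqrt{2f(x)/\mu}$ and converges to the only zero of $f$. This proves \eqref{eq:growth}. The other bounds follow by comparing $\|x\|^2$ and $\|\nabla f\|^2$ with $f$.
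\end{proof}

By \eqref{eq:growth}, $f$ is proper and $\nabla^2f(0)\succeq\mu I$. Our costs therefore satisfy the standing assumption of \cite{OOSS}.

\subsection{The Overshoot of a Single Trajectory}

Both stability notions can be studied through
\begin{equation}
c_\nu(x):=\sup_{t\ge0}e^{\nu t}\|D\varphi_t(x)\| .
\end{equation}
The passage from derivatives to pairs of points uses the maximal function, as in \cite{CDL}.

\begin{proposition}\label{prop:lusin}
Let $\nu>0$.
\begin{enumerate}
\item[(a)] If $\E\,c_\nu(X_R)\le C$ for all $R$, the system is IES in mean. It is also almost IES with rate $\nu$ and overshoot $C_nC/\epsilon$, where $C_n$ depends only on $n$.
\item[(b)] If \eqref{eq:ies} holds on a measurable set $K$, then $c_\nu\le c$ almost everywhere on $K$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim in (a) is immediate. Let $\mathcal M_rg(x)$ be the supremum of the averages of $|g|$ over balls with center $x$ and radius at most $r$. We use two classical facts, in which $A_n$ depends only on $n$. First, $|\{\mathcal M_\infty g>s\}|\le A_n\|g\|_{L^1}/s$ \cite{Stein}. Second, for a $C^1$ map $F$ and $r=2\|x-y\|$ \cite{Hajlasz},
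\[
\frac{\|F(x)-F(y)\|}{\|x-y\|}\le A_n\big(\mathcal M_r\|DF\|(x)+\mathcal M_r\|DF\|(y)\big).
\]
Let $g$ equal $c_\nu$ on $B_{5R}$ and zero elsewhere, and let $K$ be the set of $x\in B_R$ with $\mathcal M_\infty g(x)\le5^nA_nC/\epsilon$. The first fact gives $|B_R\setminus K|\le\epsilon|B_R|$. The second, applied to $F=e^{\nu t}\varphi_t$, gives \eqref{eq:ies} on $K$.

For (b), let $x\in K$ be a density point of $K$. Every unit vector is a limit of vectors $(y-x)/\|y-x\|$ with $y\in K$ and $y\to x$. Hence \eqref{eq:ies} implies $c_\nu(x)\le c$.
\end{proof}

\section{\PLI\ Functions and Typical Trajectories}

We first show that the number $\gamma$ in \eqref{eq:gamma} is a guaranteed rate for typical initial conditions. We then show that it cannot be improved, and finally turn to gradient descent. The theorems are proved in the appendix.

\subsection{Incremental Stability Below the Threshold}

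\begin{theorem}\label{thm:upper}
Suppose $f$ satisfies Assumption~\ref{as:1}. For every real $\nu<\gamma$ and every $R>0$,
\begin{equation}\label{eq:main}
\E\,c_\nu(X_R)\le(1+\sqrt\kappa)\Big(1+\frac{4nL\,\kappa^{(n+1)/2}}{\gamma-\nu}\Big).
\end{equation}
\end{theorem}

The idea is to compare volume with length. By \eqref{eq:state}, the flow squeezes $B_R$ into a ball whose radius decays at rate $\mu$. On average, the $(n-1)$-dimensional volume transverse to a trajectory then decays at rate $(n-1)\mu$. No direction can contract faster than $L$, so $n-2$ transverse directions account for at most $(n-2)L$ of this rate. The remaining one must contract at rate $\gamma$ or better. The proof also has to control the shear along the trajectory. It does so with the function $nL-\Delta f$, whose averages are bounded however concave $f$ is.

\begin{corollary}\label{cor:upper}
Suppose $f$ satisfies Assumption~\ref{as:1}.
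\begin{enumerate}
\item[(a)] If $(n-2)L<(n-1)\mu$, the gradient flow is IES in mean, and almost IES with every rate $\nu\in(0,\gamma)$ and overshoot $O(1/\epsilon)$.
\item[(b)] If $f$ is $m$-magnitude-bounded concave, then for every $p\in[1,\infty)$,
\begin{equation}\label{eq:nup}
\nu_p\ge-m+\frac{(m+\gamma)_+}{p}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:lusin}(a). In (b) we have $\|D\varphi_t\|\le e^{mt}$, so $\nu_p\ge-m$. Moreover $\E\|D\varphi_t(X_R)\|^p\le e^{(p-1)mt-\nu t}\,\E\,c_\nu(X_R)$ for all $\nu<\gamma$, so $\nu_p\ge-m+(m+\gamma)/p$.
\end{proof}

For $n=2$ we have $\gamma=\mu$. Typical planar trajectories thus approach each other at the rate guaranteed for a $\mu$-strongly convex cost, whatever the value of $L$. For $n\ge3$, the condition in (a) implies $\kappa^{(n+1)/2}\le4$, so \eqref{eq:main} has no exponential dependence on $n$ in that range.

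\subsection{Sharpness and Instability Beyond the Threshold}

The argument for Theorem~\ref{thm:upper} is tight only if nearly every trajectory contracts at the largest possible rate in $n-2$ directions nearly all of the time. The next result shows that this can happen.

\begin{theorem}\label{thm:lower}
Let $0<\mu<L$ and $m>0$. There is an $m$-magnitude-bounded concave $f\in C^\infty(\R^n)$ that satisfies Assumption~\ref{as:1} and has both of the following properties.
\begin{enumerate}
\item[(a)] There are $R_j\to\infty$ and $t_j\to\infty$ such that, in probability,
\begin{equation}\label{eq:prob}
\frac1{t_j}\log\|D\varphi_{t_j}(X_{R_j})\|\longrightarrow\min\{m,-\gamma\}.
\end{equation}
\item[(b)] Equality holds in \eqref{eq:nup} for every $p\in[1,\infty)$.
\end{enumerate}
\end{theorem}

The cost is a perturbation of a radial function that is close to $\mu\|x\|^2/2$. The radius acts as a clock, and the direction $x/\|x\|$ follows a time-dependent gradient flow in $n-1$ variables. That flow stretches a ball into a needle, cuts the needle into pieces, moves the pieces sideways to make room, and treats each piece in the same way. The difficulty is that any pause in the stretching would lower the exponent. We avoid pauses by rearranging many scales at once, while the smallest pieces see one fixed linear map throughout. Self-similar rearrangements are familiar from the theory of mixing \cite{ACM}, and ours is closest in spirit to the moving Cantor sets of Kumar \cite{Kumar}. Those constructions use divergence-free fields. Here the field must be a gradient, and it must use the prescribed bounds on its derivative with no loss.

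\begin{corollary}\label{cor:iff}
For $0<\mu<L$ the following are equivalent:
\begin{enumerate}
\item[(i)] $(n-2)L<(n-1)\mu$;
\item[(ii)] every $f$ satisfying Assumption~\ref{as:1} has a gradient flow that is IES in mean;
\item[(iii)] every $f$ satisfying Assumption~\ref{as:1} has a gradient flow that is almost IES.
\end{enumerate}
For any fixed $m>0$, the same is true if (ii) and (iii) are restricted to smooth $m$-magnitude-bounded concave costs.
\end{corollary}

\begin{proof}
Corollary~\ref{cor:upper} shows that (i) implies (ii) and (iii). If $\gamma\le0$, the limit in \eqref{eq:prob} is nonnegative. For any $c,\nu>0$, the probability that $\|D\varphi_{t_j}(X_{R_j})\|\le ce^{-\nu t_j}$ then tends to zero. This contradicts (ii) by Markov's inequality, and (iii) by Proposition~\ref{prop:lusin}(b).
\end{proof}

The proof shows more than the failure of (iii). When $\gamma\le0$, any subsets of $B_{R_j}$ on which \eqref{eq:ies} holds with fixed constants have relative measure tending to zero.

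\subsection{Gradient Descent}

For $0<h<1/L$ let $G_h(x)=x-h\nabla f(x)$, and let $G_h^t$ be its $t$-th iterate.

\begin{theorem}\label{thm:gd}
Let $0<\mu<L$ and $m>0$.
\begin{enumerate}
\item[(a)] If $f$ satisfies Assumption~\ref{as:1}, then
\begin{equation}\label{eq:gdupper}
\begin{gathered}
\E\|DG_h^t(X_R)\|\le\kappa^{n/2}\,\theta_h^t,\\
\theta_h:=\frac{(1-2\mu h+\mu Lh^2)^{n/2}}{(1-Lh)^{n-1}} .
\end{gathered}
\end{equation}
If $(n-1)L<n\mu$, gradient descent is therefore IES in mean and almost IES for all $h$ below a bound that depends only on $n,\mu,L$.
\item[(b)] Let $\mathcal H\subset(0,1/L)$ be countable. The cost in Theorem~\ref{thm:lower} can be chosen so that, for each $h\in\mathcal H$, there are $R_j,t_j\to\infty$ with $\Prob\big(\|DG_h^{t_j}(X_{R_j})\|\ge\theta^{t_j}\big)\to1$ whenever
\begin{equation}\label{eq:gdlower}
0<\theta<\min\Big\{1+mh,\ \frac{(1-\mu h)^n}{(1-Lh)^{n-1}}\Big\}.
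\end{equation}
If $(n-1)L\ge n\mu$, this minimum exceeds one, and gradient descent is neither IES in mean nor almost IES for any $h\in\mathcal H$.
\end{enumerate}
\end{theorem}

The threshold for gradient descent in $\R^n$ is thus the threshold for the flow in $\R^{n+1}$. The reason is that a flow carries its own velocity along, which fixes its behavior in one direction. The iterates of a small ball, in contrast, are disjoint, so the cost can be chosen independently on each of them and all $n$ directions are available. For example, if $n=2$ and $\kappa\ge2$, a single smooth cost has an almost IES flow while gradient descent fails to be almost IES for every rational step below $1/L$.

\subsection{Discussion}

In \cite{OOSS}, IES is certified by a contraction metric that is bounded above and below. Theorem~\ref{thm:upper} yields a metric that is bounded above in mean. For $0<\nu<\nu'<\gamma$, take the classical integral
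\[
M(x)=2L\int_0^\infty e^{2\nu t}D\varphi_t(x)^\top D\varphi_t(x)\,dt .
\]
It satisfies $D\varphi_t^\top M(\varphi_t)D\varphi_t\preceq e^{-2\nu t}M$. Since $\nabla^2f\preceq LI$, we have $M\succeq I$. Finally $\|M\|\le Lc_{\nu'}^2/(\nu'-\nu)$, so the averages of $\|M\|^{1/2}$ over $B_R$ are bounded uniformly in $R$.

The concavity bound $m$ plays no role in the threshold, but it governs the higher moments. For costs with an $L$-Lipschitz gradient we may take $m=L$, and the worst-case value of $\nu_p$ is then positive exactly when $(n+p-3)L<(n-1)\mu$. In particular, stability in mean square can fail in every dimension $n\ge2$ as soon as $L>\mu$.

The global \PLI\ cannot be replaced by an arbitrary $\mathcal K_\infty$ inequality. The scalar example of \cite{OOSS}, in which $f'=\operatorname{arsinh}$, has $\E|D\varphi_t(X_R)|=\varphi_t(R)/R\to1$ as $R\to\infty$ for each $t$.

Two limits of our results should be noted. The instability in Theorems~\ref{thm:lower} and \ref{thm:gd} occurs along a sequence of radii. This rules out estimates uniform in $R$, but we do not claim it for all large $R$. Also, for a fixed step $h$, the factor $\theta_h$ and the second term in \eqref{eq:gdlower} agree only up to $O(h^2)$, so the threshold for gradient descent is determined in the limit of small steps.

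\section{Example}\label{sec:example}

The following elementary planar cost has a ridge:
\begin{equation}
f(x)=\frac{\|x\|^2}{2}+\frac{x_1^4}{1+\|x\|^2}.
\end{equation}
Its second derivatives are bounded and the origin is its only minimizer. Moreover,
\[
x^\top\nabla f(x)=\|x\|^2+\frac{x_1^4\,(4+2\|x\|^2)}{(1+\|x\|^2)^2}\ge2f(x).
\]
Hence $\|\nabla f\|^2\ge4f^2/\|x\|^2\ge2f$, and Assumption~\ref{as:1} holds with $\mu=1$.

The axis $x_2=0$ is invariant and the Hessian is diagonal there. On this axis, for $x_1\ge3$,
\[
0<\partial_1f\le3x_1,\qquad \partial_2^2f=1-\frac{2x_1^4}{(1+x_1^2)^2}\le-\frac12 .
\]
The trajectory from $(R,0)$ stays in this region for a time of at least $\frac13\log(R/3)$. During that time a perturbation of $x_2$ grows by a factor of at least $(R/3)^{1/6}$. The flow is therefore not IES, and it has no uniformly bounded contraction metric.

Nevertheless, by Corollary~\ref{cor:upper}, for every $\nu\in(0,1)$ it satisfies \eqref{eq:ies} on all but a fraction $\epsilon$ of each ball $B_R$, with overshoot $O(1/\epsilon)$ independent of $R$. No rate above one is possible, because $\nabla^2f(0)=I$.

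\section{Conclusion}

For costs with a unique minimizer, the \PLI\ and an upper bound on the Hessian guarantee incremental exponential stability for most initial conditions exactly when $(n-2)L<(n-1)\mu$. Below this threshold the instability caused by concavity is confined to a small set. Beyond it, arbitrarily weak concavity can make nearly all trajectories from a large ball sensitive to their initial condition. The worst-case $p$-th mean rate is $-m+(m+\gamma)_+/p$, and discretizing time shifts the threshold by one dimension.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}

We start with a bound along one trajectory. It splits a perturbation into parts along and across the flow, as in Diliberto's treatment of planar systems \cite{Diliberto}. Put $k:=nL-\Delta f\ge0$ and, for $x\ne0$,
\begin{equation}
w_t(x):=e^{(n-2)Lt}\,\frac{\|\nabla f(x)\|}{\|\nabla f(\varphi_t(x))\|}\,\det D\varphi_t(x).
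\end{equation}

\begin{lemma}\label{lem:point}
Under Assumption~\ref{as:1}, for $x\neq0$ and $\nu\le\mu$,
\[
c_\nu(x)\le(1+\sqrt\kappa)\Big(1+\int_0^\infty e^{\nu s}k(\varphi_s(x))\,w_s(x)\,ds\Big).
\]
\end{lemma}

\begin{proof}
Call the integral $\mathcal I$. Along the trajectory write $g=\nabla f$, $H=\nabla^2f$ and $u=g/\|g\|$. From $\dot g=-Hg$ we get
\[
\tfrac{d}{dt}\log\|g\|=-u^\top Hu,\qquad \dot u=-(I-uu^\top)Hu .
\]
By Liouville's formula,
\begin{equation}\label{eq:wdot}
\dot w/w=(n-2)L+u^\top Hu-\operatorname{tr}H\le k-L .
\end{equation}
Since $\nu\le L$ and $w_0=1$, it follows that $e^{\nu t}w_t\le1+\mathcal I$.

Let $\dot\xi=-H\xi$ with $\|\xi_0\|=1$, and write $\xi=qu+\eta$ with $\eta\perp u$. The formula for $\dot u$ and the symmetry of $H$ give
\begin{equation}\label{eq:split}
\dot q=-(u^\top Hu)\,q-2u^\top H\eta,\qquad \eta^\top\dot\eta=-\eta^\top H\eta .
\end{equation}
Let $e\perp u$ be a unit vector. Completing $u,e$ to an orthonormal basis shows that $\operatorname{tr}H\le u^\top Hu+e^\top He+(n-2)L$, that is, $-e^\top He\le\dot w/w$. The second equation in \eqref{eq:split} now yields $\|\eta_t\|\le w_t$.

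The matrix $W=LI-H$ is positive semidefinite with trace $k$. Therefore
\[
2|u^\top He|=2|u^\top We|\le u^\top Wu+e^\top We\le k .
\]
Variation of constants in the first equation of \eqref{eq:split} gives
\[
|q_t|\le\frac{\|g_t\|}{\|g_0\|}+\int_0^t\frac{\|g_t\|}{\|g_s\|}\,k(\varphi_s(x))\,w_s\,ds .
\]
By \eqref{eq:speed}, $\|g_t\|/\|g_s\|\le\sqrt\kappa\,e^{-\nu(t-s)}$. Hence $e^{\nu t}|q_t|\le\sqrt\kappa\,(1+\mathcal I)$. Adding the bound for $\eta_t$ proves the lemma.
\end{proof}

It remains to average this bound over $B_R$.

\begin{proof}
By the divergence theorem and \eqref{eq:grad}, $\int_{B_r}\Delta f\ge-nL|B_r|$. Thus $\int_{B_r}k\le2nL|B_r|$ for every $r>0$. The superlevel sets of $1/\|y\|$ in a ball $B_\varrho$ are centered balls, so integrating over the levels gives
\begin{equation}\label{eq:layer}
\int_{B_\varrho}\frac{k(y)}{\|y\|}\,dy\le2nL\int_{B_\varrho}\frac{dy}{\|y\|}\le4nL\,\frac{|B_\varrho|}{\varrho}.
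\end{equation}
Take $\varrho=\sqrt\kappa\,e^{-\mu s}R$, so that $\varphi_s(B_R)\subset B_\varrho$ by \eqref{eq:state}. Substitute $y=\varphi_s(x)$ and use \eqref{eq:grad} and \eqref{eq:layer}:
\begin{align*}
\E\big[k(\varphi_s(X_R))\,w_s(X_R)\big]
&\le\frac{e^{(n-2)Ls}\,\kappa R}{|B_R|}\int_{B_\varrho}\frac{k(y)}{\|y\|}\,dy\\
&\le4nL\kappa\,e^{(n-2)Ls}(\varrho/R)^{n-1}\\
&=4nL\,\kappa^{(n+1)/2}e^{-\gamma s}.
\end{align*}
Since $\nu<\gamma\le\mu$, Lemma~\ref{lem:point} and Tonelli's theorem give \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We need three lemmas. The first builds the stretching mechanism in discrete time, the second converts it to continuous time, and the third places countably many examples in one cost.

For $a,b>0$, an \emph{$(a,b)$-step} in an open ball $B\subset\R^d$ is a map $\id+\nabla u$ with
\[
u\in C_c^\infty(B),\qquad e^{-a}I\prec I+\nabla^2u\prec e^bI .
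\]
A step is the gradient of a strongly convex function, hence a diffeomorphism of $\R^d$, and it preserves $B$. Let $Y$ be uniformly distributed on the unit ball of $\R^d$.

\begin{lemma}\label{lem:steps}
Let $d\ge1$ and $a,b,\epsilon>0$, and put $b_*=\min\{b,(d-1)a\}$. For each of the following two properties there are arbitrarily large integers $T$, and compositions $\Psi$ of $T$ $(a,b)$-steps in the unit ball, that have the property:
\begin{align}
\Prob\big(\|D\Psi(Y)\|\ge e^{(b-\epsilon)T}\big)&\ge e^{-(b-b_*+\epsilon)T},\label{eq:rare}\\
\Prob\big(\|D\Psi(Y)\|\ge e^{(b_*-\epsilon)T}\big)&\ge1-\epsilon .\label{eq:typical}
\end{align}
\end{lemma}

\begin{proof}
Conjugation by a dilation does not change derivatives, so we may work in any centered ball.

\emph{Step 1: parameters.} Fix $\sigma\in(0,b)$ and $a_0\in(0,a)$, and let
\[
\Sigma=\operatorname{diag}(e^\sigma,e^{-a_0},\dots,e^{-a_0}).
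\]
Choose $\eta\in(0,1)$ with $4\eta e^b<\min\{e^b-e^\sigma,\,e^{-a_0}-e^{-a}\}$. There are $\Gamma>4d$ and $\chi\in C_c^\infty(B_\Gamma)$, with values in $[0,1]$ and equal to one for $\|y\|\le4d$, such that
\[
\|y\|\,\|\nabla\chi(y)\|+\|y\|^2\|\nabla^2\chi(y)\|\le\eta .
\]
Indeed, a slowly varying function of $\log\|y\|$ will do. Put $\chi_r=\chi(\cdot/r)$. If $q(0)=0$ and $\|\nabla^2q\|\le\beta$, the product rule gives
\begin{equation}\label{eq:cut}
\|\nabla^2(\chi_rq)-\chi_r\nabla^2q\|\le2\eta\big(\beta+\|\nabla q(0)\|/r\big).
\end{equation}

Let $\tau$ be an integer with $e^{a_0\tau}\ge2\Gamma$, and define
\begin{gather*}
\rho=e^{-(\sigma+a_0)\tau},\qquad K=\lfloor e^{a_0\tau}/(2\Gamma)\rfloor,\\
N=\min\{K^d,\lfloor1/(2\Gamma\rho)\rfloor\},\qquad S=\lceil\sqrt d/\rho\rceil .
\end{gather*}
Note that $\Gamma$ does not depend on $\tau$, and that
\begin{equation}\label{eq:Nrho}
N\rho\ge(4\Gamma)^{-d}\,e^{-(\sigma-(d-1)a_0)_+\tau}.
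\end{equation}
For $1\le i\le N$ let $x_i=(i-\frac{N+1}2)/N$. Let $z_i$ run cyclically through the $K^{d-1}$ points of $\{0,\frac1K,\dots,\frac{K-1}K\}^{d-1}$; it is absent if $d=1$. The points $(x_i,z_i)$ have norm at most $\sqrt d$. They are $1/K$-separated, because $z_i=z_l$ with $i\ne l$ forces $|x_i-x_l|\ge K^{d-1}/N\ge1/K$.

\emph{Step 2: a moving tree of balls.} For integers $j,t\ge0$ put $\tau_j=(j+1)\tau$ and
\begin{align*}
r_j(t)&=\rho^j\exp\big(\sigma\min\{t,\tau_j+S\}\big),\\
p_{j,i}(t)&=r_j(t)\,\big(x_i,\ \min\{1,(t-\tau_j)_+/S\}\,z_i\big),\\
A_j(t)&=\begin{cases}\Sigma,&t<\tau_j,\\ e^\sigma I,&\tau_j\le t<\tau_j+S,\\ I,&t\ge\tau_j+S.\end{cases}
\end{align*}
Thus the points $p_{j,i}$ first spread along the first axis, then drift sideways, and then stop. We have
\begin{equation}\label{eq:ratio}
\begin{aligned}
r_{j+1}/r_j&=\rho\le1/(2\Gamma N)&&\text{for }t\le\tau_j+S,\\
r_{j+1}/r_j&\le e^{-a_0\tau}\le1/(2\Gamma K)&&\text{for all }t .
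\end{aligned}
\end{equation}
The drift $v_{j,i}(t):=p_{j,i}(t+1)-A_j(t)p_{j,i}(t)$ equals $e^\sigma r_j(t)(0,z_i)/S$ for $\tau_j\le t<\tau_j+S$, and vanishes otherwise. By the choice of $S$,
\begin{equation}\label{eq:drift}
\|v_{j,i}(t)\|\le e^b\,r_{j+1}(t).
\end{equation}

To a word $w=(i_1,\dots,i_j)$ in the letters $1,\dots,N$ we attach
\[
y_w=\sum_{l=1}^jp_{l-1,i_l},\qquad v_w=v_{j-1,i_j},
\]
and the open ball $O_w$ with center $y_w$ and radius $\Gamma r_j$. For the empty word, $y_w=v_w=0$. The \emph{core} of $O_w$ is the concentric closed ball of radius $4dr_j$.

The centers of the $N$ children of $w$ are $r_j/N$-separated at all times, and $r_j/K$-separated for $t\ge\tau_j+S$. By \eqref{eq:ratio}, their balls are disjoint at every time. These balls lie within distance $(\sqrt d+\frac12)r_j$ of $y_w$, hence in the core of $O_w$.

\emph{Step 3: the maps.} Put $A_{-1}=I$. For a word $w$ of length $j$ let
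\[
q_w(y)=v_w^\top y+\tfrac12y^\top(A_j-A_{j-1})y,
\]
and, with everything evaluated at time $t$, define
\begin{equation}
u_t(y)=\sum_w(\chi_{r_j}q_w)(y-y_w).
\end{equation}
If $j>t/\tau$, then $A_j=A_{j-1}=\Sigma$ and $v_w=0$, so $q_w=0$. The sum is therefore finite. It is supported in $B_\Lambda$ for any $\Lambda\ge\Gamma e^{\sigma(\tau+S)}$.

Suppose $y$ lies in the ball of the empty word, and let $w$ be the longest word, of length $j\le t/\tau$, with $y\in O_w$. Only the prefixes of $w$ contribute to $\nabla^2u_t(y)$, and the cutoffs of the proper prefixes equal one near $y$. By \eqref{eq:cut} and \eqref{eq:drift}, $I+\nabla^2u_t(y)$ is within $4\eta e^b$ of a convex combination of $A_{j-1}$ and $A_j$. Such a combination lies between $e^{-a_0}I$ and $e^\sigma I$. Hence $\id+\nabla u_t$ is an $(a,b)$-step in $B_\Lambda$.

\emph{Step 4: the stretched set.} Fix $\ell\ge1$, a word $w$ of length $\ell$, and $\xi=(\xi_1,\xi')$ with $|\xi_1|\le\rho^\ell$ and $\|\xi'\|\le1$. We claim that
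\begin{equation}\label{eq:orbit}
y(t)=y_w(t)+\Sigma^t\xi,\qquad0\le t\le\ell\tau,
\end{equation}
is an orbit of the maps $\id+\nabla u_t$, and that each map has derivative $\Sigma$ along it.

Let $t<\ell\tau$ and let $w_j$ be the prefix of length $j$. For $j\le t/\tau$ we have $e^{-a_0t}\le e^{-a_0j\tau}=r_j(j\tau)\le r_j(t)$. Also $e^{\sigma t}\rho^\ell=r_\ell(t)\le r_j(t)$. With \eqref{eq:ratio} this gives
\[
\|y(t)-y_{w_j}(t)\|\le(2\sqrt d+2)\,r_j(t)\le4d\,r_j(t).
\]
So $y(t)$ lies in the core of $O_{w_j}$, and in no other ball of that generation. For $j>t/\tau$ all the functions $q$ of that generation vanish. Summation by parts now gives
\begin{align*}
&y(t)+\nabla u_t(y(t))\\
&=y(t)+\sum_{j=0}^\ell\big[v_{w_j}+(A_j-A_{j-1})(y(t)-y_{w_j})\big]\\
&=A_\ell\big(y(t)-y_w(t)\big)+\sum_{j=0}^{\ell-1}\big(A_jp_{j,i_{j+1}}+v_{j,i_{j+1}}\big)\\
&=\Sigma^{t+1}\xi+y_w(t+1).
\end{align*}
In the same way, $I+\nabla^2u_t(y(t))=A_\ell=\Sigma$. This proves the claim.

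At time zero all centers lie on the first axis. Let $\mathcal C_\ell$ be the union of the $N^\ell$ disjoint intervals of radius $\rho^\ell$ about the centers of generation $\ell$. It is a symmetric subset of $[-1,1]$ of length $2(N\rho)^\ell$. We have shown that the composition of the first $\ell\tau$ steps has derivative $\Sigma^{\ell\tau}$, of norm $e^{\sigma\ell\tau}$, on
\[
\mathcal E_\ell=\mathcal C_\ell\times\{\|\xi'\|\le1\}.
\]

The radius $\Lambda$ does not depend on $\ell$, so $|\mathcal E_\ell|/|B_\Lambda|$ is a fixed multiple of $(N\rho)^\ell$. Choose $\sigma$ close to $b$ and $a_0$ close to $a$, then $\tau$ large, and then $\ell$ large. Since $(b-(d-1)a)_+=b-b_*$, \eqref{eq:Nrho} gives \eqref{eq:rare} with $T=\ell\tau$.

\emph{Step 5: moving most points into $\mathcal E_\ell$.} If $d=1$, identity maps satisfy \eqref{eq:typical}. Let $d\ge2$, and choose $\sigma,a_0$ so that $\sigma\le(d-1)a_0$ and $\sigma>b_*-\epsilon/2$. By \eqref{eq:Nrho}, $|\mathcal C_\ell|\ge2(4\Gamma)^{-d\ell}$. So there is an even smooth function $\omega$, supported in $\mathcal C_\ell$, with $\int\omega=2$ and $0\le\omega\le2(4\Gamma)^{d\ell}$.

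Fix a small $\delta\in(0,\frac12)$, and let $Z$ be the inverse of the diffeomorphism $x\mapsto\delta x+\int_0^x\omega$ of $\R$. The set $Z^{-1}(\mathcal C_\ell)$ has length at least $2$ and lies in $[-1-\delta,1+\delta]$. Hence $Z$ sends all of $[-1,1]$, except for a set of length at most $2\delta$, into $\mathcal C_\ell$. Moreover $Z'\le1/\delta$, and $|\log Z'|\le2d\ell\log(4\Gamma)$ for large $\ell$.

For an integer $C$ and $0\le i\le C\ell$ put
\[
Z_i(x)=\int_0^x Z'(s)^{i/(C\ell)}\,ds .
\]
Then $Z_0=\id$, $Z_{C\ell}=Z$ and $|Z_i(x)|\le|x|/\delta$. Let $\beta=\frac14\min\{1-e^{-a},e^b-1\}$. We can choose $C$, depending only on $d,\Gamma,a,b$, so that for large $\ell$ the derivative of each $Z_{i+1}\circ Z_i^{-1}$ is within $\beta$ of one. Let
\[
q_i(y)=\int_0^{y_1}\big(Z_{i+1}\circ Z_i^{-1}(s)-s\big)\,ds .
\]
By \eqref{eq:cut}, $\|\nabla^2(\chi_{1/\delta}q_i)\|\le3\beta$. Thus the $C\ell$ maps $\id+\nabla(\chi_{1/\delta}q_i)$ are $(a,b)$-steps in $B_{\Gamma/\delta}$. On the unit ball their composition is $(y_1,y')\mapsto(Z(y_1),y')$. It sends all but a fraction $O(\delta)$ of that ball into $\mathcal E_\ell$, with a constant depending only on $d$.

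Finally take $\Lambda=\Gamma\max\{e^{\sigma(\tau+S)},1/\delta\}$, and $\zeta\in C_c^\infty(B_\Lambda)$ equal to one on $B_{(1-\delta)\Lambda}$. For small $\beta'>0$ the map $\id-\beta'\nabla(\zeta\|y\|^2/2)$ is an $(a,b)$-step. Choose such a $\beta'$ and an integer $T_0$ with $(1-\beta')^{T_0}(1-\delta)\Lambda=1$. Then $T_0$ of these steps map $B_{(1-\delta)\Lambda}$ linearly onto the unit ball, and $T_0$ does not depend on $\ell$.

Let $\Psi$ consist of these $T_0$ steps, then the $C\ell$ steps above, and then the $\ell\tau$ steps of Step~4. Every step has singular values at least $e^{-a}$. So on all but a fraction $O(\delta)$ of $B_\Lambda$,
\[
\|D\Psi\|\ge e^{\sigma\ell\tau-a(T_0+C\ell)},\qquad T=T_0+C\ell+\ell\tau .
\]
The constant $C$ does not depend on $\tau$. Taking $\delta$ small, then $\tau$ large, and then $\ell$ large proves \eqref{eq:typical}.
\end{proof}

\begin{lemma}\label{lem:cont}
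Lemma~\ref{lem:steps} remains true if $T$ is real and $\Psi$ is required to be the time-$T$ map of $\dot y=\nabla_yU(t,y)$, where
\[
U\in C_c^\infty((0,T)\times B_1),\qquad-aI\prec\nabla_y^2U\prec bI .
\]
\end{lemma}

\begin{proof}
Take $a'<a$ and $b'<b$ close to $a$ and $b$, and a small $h\in(0,1)$. Apply Lemma~\ref{lem:steps} with parameters $(ha',hb',h\epsilon/2)$. It suffices to realize each $(ha',hb')$-step $\id+\nabla u$ in time $h$, which we do by displacement interpolation \cite{McCann}.

Let $\vartheta:[0,h]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $h$, with $0\le\dot\vartheta\le(1+h)/h$. Put $\Psi_t=\id+\vartheta(t)\nabla u$ and
\[
U(t,\cdot)=\dot\vartheta\,\big(u+\tfrac\vartheta2\|\nabla u\|^2\big)\circ\Psi_t^{-1}.
\]
The gradient of $u+\frac\vartheta2\|\nabla u\|^2$ is $D\Psi_t^\top\nabla u$. Hence $\nabla_yU(t,\Psi_t)=\dot\vartheta\,\nabla u=\partial_t\Psi_t$, so $\Psi_t$ is the flow of $\nabla_yU$. The eigenvalues of $\nabla_y^2U$ are $\dot\vartheta\lambda/(1+\vartheta\lambda)$, where $\lambda$ is an eigenvalue of $\nabla^2u$. They lie between $-(e^{ha'}-1)(1+h)/h$ and $(e^{hb'}-1)(1+h)/h$, and so in $(-a,b)$ for small $h$.
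\end{proof}

Call $F(x)=\frac{\mu'}2\|x\|^2+P(x)$ a \emph{block} if $\mu'\in(\mu,L)$, $P\in C_c^\infty(\R^n\setminus\{0\})$, and
\begin{equation}\label{eq:block}
-mI\prec\nabla^2F\prec LI,\quad\|\nabla P(x)\|\le\frac{(\mu'-\mu)^2}{3L}\|x\| .
\end{equation}

\begin{lemma}\label{lem:glue}
Let $F_j=\frac{\mu_j}2\|x\|^2+P_j$, $j\ge1$, be blocks, and let $\mathcal A_j\subset\R^n\setminus\{0\}$ be compact centered annuli containing the supports of $P_j$. There are $s_j\to\infty$ and an $m$-magnitude-bounded concave $f\in C^\infty(\R^n)$ that satisfies Assumption~\ref{as:1} and
\[
\nabla f(s_jx)=s_j\nabla F_j(x),\qquad\forall x\in\mathcal A_j .
\]
\end{lemma}

\begin{proof}
If the $s_j$ grow fast enough, the annuli $s_j\mathcal A_j$ are disjoint and tend to infinity. We can then also find a smooth $\psi$ on $[0,\infty)$ that vanishes near zero, satisfies $0\le\psi'\le L-\mu$, and equals $(\mu_j-\mu)r$ at the radii of $s_j\mathcal A_j$. Indeed, as $s_j\to\infty$, the average slope needed to reach the $j$-th annulus tends to $\mu_j-\mu\in(0,L-\mu)$. With $r=\|x\|$ put
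\[
f_0=\tfrac\mu2r^2+\int_0^r\psi,\qquad f=f_0+\sum_js_j^2P_j(\cdot/s_j).
\]
The gradient identity holds by construction, and gives the Hessian bounds on the annuli. Elsewhere the Hessian has eigenvalues $\mu+\psi'$ and $\mu+\psi/r$, which lie in $[\mu,L]$. The radial derivative of $f$ is positive, so the origin is the only minimizer.

Since $\int_0^r\psi\le r\psi(r)$, we have $\|\nabla f_0\|^2-2\mu f_0\ge\psi^2$. This proves the \PLI\ off the annuli. On $s_j\mathcal A_j$ let $\beta_j=(\mu_j-\mu)^2/(3L)$. There $\|\nabla(f-f_0)\|\le\beta_jr$ and $|f-f_0|\le\beta_jr^2/2$, so
\[
\|\nabla f\|^2-2\mu f\ge\big((\mu_j-\mu)^2-2\mu_j\beta_j-\mu\beta_j\big)r^2\ge0 .
\]
\end{proof}

Consequently, a trajectory of $F_j$ that stays in the interior of $\mathcal A_j$ becomes, after scaling by $s_j$, a trajectory of $f$ with the same Jacobian. This holds for the flow and for gradient descent. We can now prove Theorem~\ref{thm:lower}.

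\begin{proof}
Fix $\epsilon\in(0,1)$ and $\mu'\in(\mu,L)$, and put
\[
d=n-1,\qquad a=L-\mu',\qquad b=m+\mu' .
\]
Let $R=\epsilon^{-1/n}$ and $t_0=(\log R)/\mu'$. Take $U$, $\Psi$ and $T\ge(1+t_0)/\epsilon$ from Lemma~\ref{lem:cont}, for either \eqref{eq:rare} or \eqref{eq:typical}. Let $\mathcal E$ be the subset of the unit ball on which the corresponding lower bound for $\|D\Psi\|$ holds.

Given a unit vector $e\in\R^n$, let $\Pi:\R^n\to e^\perp\cong\R^d$ be the orthogonal projection. For small $\delta>0$, the functions
\[
s(x)=-\frac{\log\|x\|}{\mu'},\qquad y(x)=\frac{\Pi x}{\delta\|x\|}
\]
are coordinates on the cone $\{e^\top x>0,\ \|y(x)\|<1\}$ over a spherical cap. On this cone define
\begin{equation}
P(x)=-\delta^2\|x\|^2\,U(s(x),y(x)),
\end{equation}
and extend $P$ by zero. It is smooth and supported in $\{e^{-\mu'T}\le\|x\|\le1\}$. As $\delta\to0$ with $U$ fixed, we have on this support $Dy=(\Pi+O(\delta))/(\delta\|x\|)$ and $D^2y=O(1/\delta)$. Therefore
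\[
\nabla P=O(\delta),\qquad\nabla^2P=-\Pi^\top(\nabla_y^2U)\Pi+O(\delta).
\]
The eigenvalues of $\nabla_y^2U$ range over a compact subset of $(-a,b)$. So $F=\frac{\mu'}2\|x\|^2+P$ satisfies \eqref{eq:block} for small $\delta$.

The gradients of $s$ and of the components of $y$ are orthogonal, and $Dy\,Dy^\top=(I-\delta^2yy^\top)/(\delta\|x\|)^2$. In the coordinates $(s,y)$, the gradient flow of $F$ is therefore
\begin{equation}
\begin{aligned}
\dot s&=1-\delta^2\big(2U-\partial_sU/\mu'\big)/\mu',\\
\dot y&=(I-\delta^2yy^\top)\nabla_yU(s,y).
\end{aligned}
\end{equation}
The cone is invariant. As $\delta\to0$, this field converges in $C^1$ to $(1,\nabla_yU)$. Let $t=T+t_0$. On $[-t_0,0]\times B_1$, which corresponds to $1\le\|x\|\le R$, the time-$t$ map thus converges in $C^1$ to $(s,y)\mapsto(s+t,\Psi(y))$.

A variation $v$ of $y$ at fixed $s$ has Euclidean length $(1+O(\delta^2))\,\delta\|x\|\|v\|$. Any variation whose $y$-component is $v$ has length at least $\delta\|x\|\|v\|$. Hence for small $\delta$ the flow of $F$ satisfies
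\begin{equation}\label{eq:transfer}
\|D\varphi_t(x)\|\ge\tfrac12e^{-\mu't}\|D\Psi(y(x))\|
\end{equation}
for all $x$ in the cone with $1\le\|x\|\le R$. Up to time $t$, these trajectories stay in the interior of a compact annulus $\mathcal A$ that contains the support of $P$ and not the origin.

The estimates are uniform in $e$. By Vitali's covering theorem, finitely many disjoint caps, each with $\delta$ as small as we please, cover all but a fraction $\epsilon$ of the unit sphere. The sum of their functions $P$ again defines a block. On each cap, the normalized surface measure has density $1+O(\delta^2)$ with respect to the law of $Y$. Also, the direction of $X_R$ is uniform and independent of $\|X_R\|$, and $\Prob(\|X_R\|\ge1)=1-\epsilon$. So with probability at least $(1-\epsilon)^3\,\Prob(Y\in\mathcal E)$, the point $X_R$ satisfies \eqref{eq:transfer} with $y(X_R)\in\mathcal E$.

Now let $\epsilon\to0$ and $\mu'\to\mu$ along a sequence, constructing at each stage one block for \eqref{eq:typical} and one for \eqref{eq:rare}. Then $t\to\infty$, $T/t\to1$, $b-\mu'=m$, and
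\[
b_*-\mu'\to\min\{m,-\gamma\},\qquad b-b_*\to(m+\gamma)_+ .
\]
Combine all the blocks into one cost $f$ by Lemma~\ref{lem:glue}.

The blocks for \eqref{eq:typical} give the lower bound in \eqref{eq:prob}. The upper bound follows from $\|D\varphi_t\|\le e^{mt}$, Theorem~\ref{thm:upper} and Markov's inequality. This proves (a). The blocks for \eqref{eq:rare} give radii and times $t\to\infty$ along which, for every $p$,
\[
\E\|D\varphi_t(X_R)\|^p\ge e^{(pm-(m+\gamma)_+-o(1))\,t}.
\]
Hence $\nu_p\le-m+(m+\gamma)_+/p$. With \eqref{eq:nup}, this proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:gd}}

\begin{proof}
(a) Since $DG_h\succeq(1-Lh)I$, the map $G_h$ is a diffeomorphism, and all singular values of $DG_h^t$ are at least $(1-Lh)^t$. Hence
\[
\|DG_h^t\|\le(1-Lh)^{-(n-1)t}\det DG_h^t .
\]
Taylor's formula and the \PLI\ give $f\circ G_h\le(1-2\mu h+\mu Lh^2)f$. By \eqref{eq:growth},
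\begin{align*}
\E\det DG_h^t(X_R)&=|G_h^t(B_R)|/|B_R|\\
&\le\kappa^{n/2}(1-2\mu h+\mu Lh^2)^{nt/2},
\end{align*}
which proves \eqref{eq:gdupper}. We have $\theta_h=1-(n\mu-(n-1)L)h+O(h^2)$. If $(n-1)L<n\mu$ and $h$ is small, there is thus a $\nu>0$ with $e^\nu\theta_h<1$. Bounding the supremum in $c_\nu$ by a sum gives $\E\,c_\nu(X_R)\le\kappa^{n/2}/(1-e^\nu\theta_h)$, and Proposition~\ref{prop:lusin}(a) applies.

(b) Fix $h\in\mathcal H$, $\epsilon\in(0,1)$ and $\mu'\in(\mu,L)$. Put $\lambda=1-\mu'h$, and define $a,b>0$ by
\[
\lambda e^{-a}=1-Lh,\qquad\lambda e^b=1+mh .
\]
Choose an integer $t_0$ with $\lambda^{nt_0}\le\epsilon$. Apply Lemma~\ref{lem:steps} with $d=n$ to get steps $\Psi_k=\id+\nabla u_k$, $0\le k<T$, whose composition $\Psi$ satisfies \eqref{eq:typical}, with $T\ge t_0/\epsilon$.

Cover all but a fraction $\epsilon$ of the shell $\Omega=\{\lambda<\|x\|<1\}$ by finitely many disjoint balls $x_i+\delta_iB_1\subset\Omega$. The balls $\lambda^k(x_i+\delta_iB_1)$, $0\le k<T$, are then all disjoint. On them define
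\[
P\big(\lambda^k(x_i+\delta_iy)\big)=-h^{-1}\delta_i^2\lambda^{2k+1}u_k(y),
\]
and let $P=0$ elsewhere. Gradient descent on $F=\frac{\mu'}2\|x\|^2+P$ satisfies
\[
G_h\big(\lambda^k(x_i+\delta_iy)\big)=\lambda^{k+1}\big(x_i+\delta_i\Psi_k(y)\big)
\]
on these balls, and $G_h(x)=\lambda x$ elsewhere. So $I-h\nabla^2F=DG_h$ lies strictly between $(1-Lh)I$ and $(1+mh)I$. Also $\nabla P=O(\max_i\delta_i)$. Hence $F$ is a block if the radii $\delta_i$ are small.

Let $R=\lambda^{-t_0}$ and $t=T+t_0$. The shells $\lambda^{-l}\Omega$, $0\le l\le t_0$, fill all but a fraction $\epsilon$ of $B_R$, and $G_h^l$ maps $\lambda^{-l}\Omega$ linearly onto $\Omega$. If the orbit of a point $x$ in one of these shells passes through $x_i+\delta_iy$, then $DG_h^t(x)=\lambda^tD\Psi(y)$. Therefore
\[
\Prob\big(\|DG_h^t(X_R)\|\ge\lambda^te^{(b_*-\epsilon)T}\big)\ge(1-\epsilon)^3,
\]
where
\[
\lambda e^{b_*}=\min\big\{1+mh,\ \lambda^n/(1-Lh)^{n-1}\big\}.
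\]
Up to time $t$, the orbits involved stay in the interior of a compact annulus that avoids the origin.

For each $h\in\mathcal H$ let $\epsilon\to0$ and $\mu'\to\mu$ along a sequence. Add these countably many blocks to those used for Theorem~\ref{thm:lower}, and apply Lemma~\ref{lem:glue}. This proves the claim for every $\theta$ in \eqref{eq:gdlower}.

Finally, if $(n-1)L\ge n\mu$, Bernoulli's inequality gives
\[
(1-\mu h)^{n/(n-1)}>1-\tfrac{n}{n-1}\mu h\ge1-Lh .
\]
We may then take $\theta>1$. By Markov's inequality and Proposition~\ref{prop:lusin}(b), gradient descent is neither IES in mean nor almost IES.
\end{proof}

\end{document}
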